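# Reference sets after dimension reduction: minimax coverage and fair division

Claude

*Autonomous unpublished manuscript*

When the covariate is multidimensional, reference curves can be drawn along indices estimated by Sliced Inverse Regression (SIR). We ask how much of the error in these indices must reach the probability that a given healthy patient is declared normal. We consider reference sets of level $\gamma$ made of at most $N$ intervals. The $p$ covariates are normal, the conditional distribution function is $s$ times differentiable in $d$ indices, and the SIR eigenvalues are bounded below by a small constant. For a sample of size $n$ and $d<p\le n$, the minimax mean absolute error of individual coverage has exact order $n^{-s/(2s+d)}+(p/n)^{r/2}$. The integer $r\le s$ is determined by a fair division problem. For ordinary intervals, $r=2$ if $d=1$, $s\ge2$ and $1/\gamma$ is an integer, and $r=1$ in all other cases. For one index and $\gamma>N/(N+1)$, $r=\min(s,N)$. One kernel procedure attains all these rates. In increasing single-index regression with normal errors, it attains the exponent $\min(s,2N)$ at every level, and $2N$ cannot be exceeded.

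**Key Words:** Conditional coverage, fair division, kernel estimation, minimax rate, reference curves, Sliced Inverse Regression (SIR), universal chord theorem.

## 1 Introduction

A 90% reference band makes a promise to each healthy patient: whatever her covariates $X\in\mathbb R^p$, her measurement $Y$ falls in the band with probability 0.9. Gannoun, Girard, Guinot and Saracco (2004) build such a band in two steps. They estimate a few indices $\beta^TX$ by the SIR method of Li (1991), and then estimate the 5% and 95% conditional quantiles along these indices by a kernel method. They prove consistency. In their simulations, with $p\le10$, the estimated index does about as well as the true one.

With $n$ observations, the index of a new patient is in error by about $\sqrt{p/n}$. As $p$ grows, this exceeds the error of the kernel step. It is natural to expect the quantiles to inherit this error. The promise, however, concerns only the total probability of the band. We may share the excluded 10% unequally between the tails, or exclude some intermediate values. Can this freedom protect the patient from the error in her index, and to what order?

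We answer this question for normal covariates and smooth conditional distributions, assuming that SIR detects the $d$ indices. If the reference set has at most $N$ intervals, the best possible worst-case contribution of the index error is $(p/n)^{r/2}$. Here $r$ is the largest integer, not exceeding the smoothness $s$, such that any $\binom{r+d-1}{d}$ continuous distributions give mass $\gamma$ to a common set of $N$ intervals. The rate therefore depends on the arithmetic of the level. With one index, one interval and $s\ge2$, the contribution is $p/n$ at the level 50%, but $\sqrt{p/n}$ at 49%, 51% and 90%.

Several lines of work are close to ours.

- Lanteri, Maggioni and Vigogna (2022) study how an estimated index affects the estimation of a regression function.
- Lei and Wasserman (2014) and Barber et al. (2021) show that conditional coverage needs assumptions on the distribution.
- Duchi (2025) obtains minimax rates of square-root type for coverage weighted by a finite-dimensional class of functions.
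- Bai et al. (2021) find a coverage bias of order $p/n$ in linear quantile regression. It concerns coverage averaged over patients, where first-order errors cancel. Our criterion allows no such cancellation.
- Wang (2026) studies the effect of the tail allocation on the length of conformal intervals.
- Ohn (2026) proves minimax bounds on conditional coverage for sets of controlled volume. He also observes that a union of very many small pieces can have almost exact coverage without using data. Some restriction is thus needed, and ours is on the number of pieces.

The idea of choosing a region whose probability has zero derivative in a parameter goes back to the type A regions of Neyman and Pearson (1936). The division theorems that we use are due to Lévy (1934), Hobby and Rice (1965), and Stromquist and Woodall (1985). Our contribution is to show that this division problem determines the minimax coverage rate, with matching bounds for all $\gamma$, $N$, $d$ and $s$. We know of no earlier result of this kind.

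Section 2 introduces the coverage criterion and the division problem. The estimator is defined in Section 3, and the minimax rates are stated in Section 4. Section 5 treats the regression models used in the simulations of Gannoun et al. (2004). The proofs are collected in the Appendix.

## 2 Theoretical context

### 2.1 Reference sets and individual coverage

**Definitions.** Let $X$ have mean $\mu$ and variance matrix $\Sigma$. We work in the dimension-reduction model
$$
P(Y\le y\mid X)=F(y\mid T),\qquad T=\beta^T(X-\mu),\qquad \beta^T\Sigma\beta=I_d,\tag{1}
$$
where $\beta$ is a $p\times d$ matrix. We write $F(I\mid t)$ for the conditional probability of a set $I$.

Fix $\gamma\in(0,1)$ and $N\ge1$. Let $\mathcal I_N$ be the family of unions of at most $N$ closed intervals, bounded or not. A *rule* $\hat I$ is a measurable map which assigns a set $\hat I(x)\in\mathcal I_N$ to the sample and to a point $x\in\mathbb R^p$. For $N=1$, its endpoints form a pair of reference curves or surfaces. Its *individual coverage error* is
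$$
\mathcal R(\hat I)=E\,\big|F(\hat I(X)\mid T)-\gamma\big|,\tag{2}
$$
where the expectation is over the sample and an independent new patient.

### 2.2 Sets on which several distributions agree

**Definition.** Let $\nu=\nu(\gamma,N)$ be the largest integer $m$ with the following property: for any $m$ continuous distributions on $\mathbb R$, some set in $\mathcal I_N$ has probability $\gamma$ under each of them.

**Proposition 1.** *We have:*

*(i) $N\le\nu(\gamma,N)\le2N$;*

*(ii) $\nu(\gamma,1)=2$ if and only if $1/\gamma$ is an integer;*

*(iii) $\nu(1/2,N)=2N$;*

*(iv) $\nu(\gamma,N)=N$ if $\gamma>N/(N+1)$.*

Part (ii) is Lévy's universal chord theorem. The lower bounds in (i) and (iii) come from Stromquist and Woodall (1985) and from Hobby and Rice (1965). The upper bounds are elementary, and we claim no novelty for the proposition. Goldberg and Li (2023) study the number of cuts needed at other rational levels.

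**Consequence.** A function of $d$ variables has $\binom{k+d-1}{d}$ Taylor coefficients of order less than $k$. For an integer $s\ge1$, we put
$$
r=\max\Big\{k\in\{1,\dots,s\}:\ \binom{k+d-1}{d}\le\nu(\gamma,N)\Big\}.\tag{3}
$$
When $d=1$, this is simply $r=\min(s,\nu)$.

## 3 Estimation procedure

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The first $n_1=\lfloor n/2\rfloor$ are used for the indices and the other $n_2=n-n_1$ for the sets. Put
$$
\delta=\sqrt{p/n},\qquad h=n^{-1/(2s+d)}.
$$

### 3.1 SIR step

Fix a partition of $\mathbb R$ into $H\ge d+1$ nondegenerate intervals $\mathcal S_1,\dots,\mathcal S_H$. From the first subsample, compute the mean $\overline X$ and the variance matrix $\widehat\Sigma$. Let $\hat p_l$ be the proportion of observations in slice $l$, and $\hat m_l$ the mean of $\widehat\Sigma^{-1/2}(X_i-\overline X)$ in that slice.

Let the columns of $\hat u$ be $d$ orthonormal leading eigenvectors of $\widehat M=\sum_l\hat p_l\hat m_l\hat m_l^T$, and let $\hat b=\widehat\Sigma^{-1/2}\hat u$. If these quantities are undefined, $\hat b$ is arbitrary. The estimated indices are
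$$
V=\hat b^T(X-\overline X),\qquad V_i=\hat b^T(X_i-\overline X).
$$

### 3.2 Reference set step

Let $K$ be an infinitely differentiable kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,s-1$. For a multi-index $j$, define
$$
\hat D_j(I,v)=\frac1{n_2h^{d+|j|}}\sum_{i>n_1}(\partial^jK)\Big(\frac{v-V_i}h\Big)\big(\mathbb I_{\{Y_i\in I\}}-\gamma\big).
$$
At a point $x$ with index $v=\hat b^T(x-\overline X)$, the estimated reference set $I_n(x)$ minimizes
$$
Q_n(I,v)=\sum_{|j|<s}\delta^{|j|}\,|\hat D_j(I,v)|\tag{4}
$$
over $I\in\mathcal I_N$. The criterion depends only on which observations belong to $I$. We may therefore search among the finitely many sets with endpoints at observations, and break ties in a fixed order.

**Remark.** The equation $\hat D_0=0$ is the Nadaraya-Watson equation for a set of probability $\gamma$. The other terms ask that the proportion of normal subjects have no local trend, no local curvature, and so on. The procedure does not require the value of $\nu$ or of $r$.

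## 4 Asymptotic properties

**Assumptions**

**(A1)** Model (1) holds, and $X$ is normal with unknown mean and unknown positive-definite variance matrix.

**(A2)** Each $F(\cdot\mid t)$ is continuous and strictly increasing. Each $F(y\mid\cdot)$ is $s$ times continuously differentiable, with $|\partial_t^jF(y\mid t)|\le Le^{L|t|}$ for $1\le|j|\le s$.

**(A3)** With $p_l=P(Y\in\mathcal S_l)$ and $m_l=E(T\mid Y\in\mathcal S_l)$, every $p_l$ and every eigenvalue of $\sum_lp_lm_lm_l^T$ is at least $\kappa>0$.

Let $\mathcal P$ be the class of distributions satisfying (A1)-(A3).

**Comments on the Assumptions.** Assumption (A1) implies the linearity condition of SIR. Assumption (A3) says that SIR detects all $d$ directions. No differentiability in $y$ is required. The integers $d$ and $s$ are taken as known. The constants below may depend on $\gamma,N,d,s,L,\kappa$, the slices and the kernel, but not on $n$ or $p$.

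**Theorem 1.** *For $d<p\le n$, the rule (4) satisfies*
$$
\sup_{\mathcal P}\mathcal R(I_n)\le C\big\{n^{-s/(2s+d)}+(p/n)^{r/2}\big\},
$$
*where $r$ is given by (3).*

**Theorem 2.** *There are $\kappa_0>0$ and $c>0$ such that, for $\kappa\le\kappa_0$ and $d<p\le n$, every rule with values in $\mathcal I_N$ satisfies*
$$
\sup_{\mathcal P}\mathcal R(\hat I)\ge c\big\{n^{-s/(2s+d)}+(p/n)^{r/2}\big\}.
$$
*The lower bound given by the first term remains valid if $\beta$ is known. That given by the second remains valid if $F$ is known.*

Theorem 2 applies to rules which use the whole vector $x$, and not only an estimated index. Proposition 1 makes the common rate explicit.

**Corollary.** *In the setting of Theorem 2, the minimax error has order $n^{-s/(2s+d)}+(p/n)^{r/2}$, and:*

*(i) If $N=1$, then $r=2$ when $d=1$, $s\ge2$ and $\gamma\in\{1/2,1/3,1/4,\dots\}$. In all other cases $r=1$.*

*(ii) If $\gamma>N/(N+1)$ and $1\le k\le s$, then $r\ge k$ if and only if $N\ge\binom{k+d-1}{d}$.*

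*(iii) If $\gamma=1/2$ and $1\le k\le s$, then $r\ge k$ if and only if $2N\ge\binom{k+d-1}{d}$.*

Part (ii) covers $N\le8$ at the level 90% and $N\le18$ at the level 95%. In this range, removing the first-order effect of $d$ estimated indices takes exactly $d+1$ intervals.

Estimating the indices costs nothing in order as long as
$$
p\le n^{1-2s/\{r(2s+d)\}}.
$$
For $d=1$ and $s=2$, the limit is $n^{1/5}$ for a 90% interval. It is $n^{3/5}$ for a 50% interval, and also for a 90% set with one gap.

**Remark.** These results concern coverage only. We do not claim that $I_n(x)$ is short, bounded or close to the equal-tailed band. The constants are not claimed to be uniform in $\gamma$.

## 5 Application to regression with normal errors

The simulations of Gannoun et al. (2004) use $d=1$ and
$$
Y=f(T)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1)\text{ independent of }X,\tag{5}
$$
with $f(t)=1+2t/3$ or $f(t)=1+\exp(2t/3)$. For every $s$, these models satisfy (A1)-(A3) with suitable $L$ and $\kappa$. In such models the level plays no role in the exponent.

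**Theorem 3.** *Let $d=1$, $2\le p\le n$ and $\gamma\in(0,1)$.*

*(i) If (A1)-(A3) and (5) hold with $f$ strictly increasing, then the rule (4) satisfies*
$$
\mathcal R(I_n)\le C\big\{n^{-s/(2s+1)}+(p/n)^{\min(s,2N)/2}\big\}.
$$

*(ii) If (5) holds with $X\sim\mathcal N(0,I_p)$ and a known, strictly increasing affine $f$, then every rule with values in $\mathcal I_N$ satisfies*
$$
\sup_{|\beta|=1}\mathcal R(\hat I)\ge c\,(p/n)^N,
$$
*where $c>0$ depends only on $f$, $\gamma$ and $N$.*

Suppose that $\gamma>N/(N+1)$ and $s\ge2N$. The exponent $r$ is then $N$ in the worst case and $2N$ in model (5). The same estimator attains both.

## APPENDIX

Throughout, $c$ and $C$ are positive constants which may change from line to line.

Let $\mathcal A_N$ be the family of sets $A=\bigcup_{k\le N}[a_{2k-1},a_{2k}]$ with $0\le a_1\le\dots\le a_{2N}\le1$. Write $|A|$ for the length of $A$, and $\psi(A)=\sum_k\{\psi(a_{2k})-\psi(a_{2k-1})\}$. Call a function on $[0,1]$ a *bridge* if it is continuous and vanishes at 0 and 1.

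**Lemma 1.** *We have $\nu\ge m$ if and only if, for any bridges $\psi_1,\dots,\psi_{m-1}$, some $A\in\mathcal A_N$ satisfies $|A|=\gamma$ and $\psi_i(A)=0$ for all $i$. Moreover, there are polynomial bridges $\psi_1,\dots,\psi_\nu$ and $c_0>0$ such that*
$$
\big||A|-\gamma\big|+\sum_{i=1}^\nu|\psi_i(A)|\ge c_0\qquad\text{for all }A\in\mathcal A_N.\tag{6}
$$

*Proof.* Suppose that some family of $m-1$ bridges admits no such $A$. The endpoints range over a compact set, so $\big||A|-\gamma\big|+\sum_i|\psi_i(A)|$ has a positive minimum. This remains true when the bridges are replaced by Bernstein polynomials of high degree. For small $\epsilon>0$, the $m$ functions $a$ and $a+\epsilon\psi_i(a)$ are then distribution functions on $[0,1]$ with no common set of mass $\gamma$. Hence $\nu<m$.

Conversely, suppose that every family admits such an $A$. Let $F_1,\dots,F_m$ be continuous distribution functions with average $\bar F$. We can write $F_i=\tilde F_i\circ\bar F$, where the $\tilde F_i$ are Lipschitz distribution functions on $[0,1]$ whose average is the identity. Choose $A$ for the bridges $\tilde F_i(a)-a$, $i<m$. Then $\tilde F_i(A)=\gamma$ for $i<m$, and for $i=m$ by averaging. The set $\bar F^{-1}(A)$ shows that $\nu\ge m$.

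Finally, $\nu$ is finite. Indeed, take $2N+1$ uniform distributions on disjoint intervals. A common set of mass $\gamma$ would have an endpoint inside each of them, so $\nu\le2N$. The first paragraph, applied with $m=\nu+1$, now gives (6). ∎

### Proof of Proposition 1

As in Lemma 1, we may assume that the distributions have densities on $[0,1]$.

(i) The upper bound was just proved. Stromquist and Woodall (1985) show that, for $m\ge2$ atomless probability measures on a circle and any $\gamma$, some union of at most $m-1$ arcs has mass $\gamma$ under all of them. Opening the circle gives at most $m$ intervals. The case $N=1$ is trivial.

(ii) Let $\gamma=1/k$ and let $\psi$ be a bridge. The values of $\psi(a+\gamma)-\psi(a)$ at $a=0,\gamma,\dots,(k-1)\gamma$ sum to zero, so this continuous function has a zero. If $1/\gamma$ is not an integer, take Lévy's bridge $\psi(a)=\sin^2(\pi a/\gamma)-a\sin^2(\pi/\gamma)$. All its increments over a length $\gamma$ equal $-\gamma\sin^2(\pi/\gamma)\ne0$. Lemma 1 concludes.

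(iii) By Hobby and Rice (1965), for any $2N$ integrable functions there is a $\pm1$-valued function with at most $2N$ sign changes which is orthogonal to all of them. Apply this to the densities. Each sign set has mass $1/2$, and one of them consists of at most $N$ intervals.

(iv) Take the uniform distribution on $[0,1]$, and the uniform distributions on $N$ very short intervals centred at $i/(N+1)$, $1\le i\le N$. The complement in $[0,1]$ of a common set has length $1-\gamma<1/(N+1)$, and it meets every short interval. A component of the complement which meets one short interval can reach neither another one nor the ends of $[0,1]$. The set thus has $N$ interior gaps and needs $N+1$ intervals. ∎

### Proof of Theorem 1

**Step 1: the indices.** SIR is affine equivariant, so we may assume $\mu=0$ and $\Sigma=I_p$. Put $c_l=E(X\mathbb I_{\{Y\in\mathcal S_l\}})=p_l\beta m_l$, and let $\hat c_l$ be the corresponding mean over the first subsample. Define
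$$
\Delta=\|\widehat\Sigma-I_p\|+\sum_l\big(|\hat p_l-p_l|+|\hat c_l-c_l|\big).
$$
The vectors $X\mathbb I_{\{Y\in\mathcal S_l\}}$ have bounded sub-Gaussian norm. Since $p\le n$, the standard bounds for sample means and covariance matrices (Vershynin 2018, Chapter 4) give $E\Delta^s\le C\delta^s$. For a small constant $\eta$, the event $\mathcal G=\{\Delta\le\eta\}$ therefore satisfies $P(\mathcal G^c)\le C\delta^s$.

On $\mathcal G$ we have $|\overline X|\le\Delta$ and $\|\widehat M-M\|\le C\Delta$, where $M=\beta(\sum_lp_lm_lm_l^T)\beta^T$. Let $\sigma$ be the sine of the largest angle between the column spaces of $\hat b$ and $\beta$. By (A3) and the Davis-Kahan theorem, $\sigma\le C\Delta$ on $\mathcal G$.

Until the last step, we condition on a first subsample in $\mathcal G$. Then $V$ has a normal density $f_V$, with mean of norm at most 1 and variance eigenvalues in $[1/2,2]$. By Gaussian regression,
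$$
T=\theta+RV+\Xi S,\tag{7}
$$
where $S\sim\mathcal N(0,I_d)$ is independent of $V$, $\|\Xi\|=\sigma$ and $|\theta|\le1$. The matrix $R=\beta^T\hat b(\hat b^T\hat b)^{-1}$ has singular values in $[1/2,2]$. Put
$$
G(I\mid v)=P(Y\in I\mid V=v)=EF(I\mid\theta+Rv+\Xi S),
$$
$$
D(I,v)=f_V(v)\{G(I\mid v)-\gamma\},\qquad Q(I,v)=\sum_{|j|<s}\delta^{|j|}|\partial_v^jD(I,v)|.
$$
Derivatives in $v$ are always taken with $I$ fixed. By (A2), uniformly in $I\in\mathcal I_N$,
$$
|\partial_v^jD(I,v)|\le Ce^{-c|v|^2},\qquad|j|\le s.\tag{8}
$$

**Step 2: the kernel error.** For $|j|<s$,
$$
E\hat D_j(I,v)=\int K(z)\,\partial_v^jD(I,v-hz)\,dz.
$$
By (8) and Taylor's formula, the bias is at most $Ch^{s-|j|}e^{-c|v|^2}$.

Put $W_i=(\partial^jK)((v-V_i)/h)$, and let $\xi_i$ be independent random signs. After ordering the $Y_i$, Doob's inequality gives
$$
E\sup_y\Big|\sum_{i>n_1}\xi_iW_i\mathbb I_{\{Y_i\le y\}}\Big|\le2\Big(\sum_{i>n_1}EW_i^2\Big)^{1/2}\le C(nh^d)^{1/2}e^{-c|v|^2}.
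$$
The same holds for open half-lines and for the whole line. The indicator of $I$ is a signed sum of at most $2N$ such indicators. Symmetrization and the identity $(nh^d)^{-1/2}=h^s$ then yield
$$
E\sup_I|\hat D_j(I,v)-\partial_v^jD(I,v)|\le Ch^{s-|j|}e^{-c|v|^2}.
$$
Let $I_n$ denote the minimizer of (4) at $v$. Since $\delta^{|j|}h^{s-|j|}\le\delta^s+h^s$, we obtain
$$
EQ(I_n,v)\le\inf_IQ(I,v)+C(h^s+\delta^s)e^{-c|v|^2}.\tag{9}
$$

**Step 3: existence of a good set.** Fix $v$. The distribution function $G(y\mid v)$ is continuous and strictly increasing in $y$. For $1\le|j|<s$, (A2) shows that $\partial_v^jG(y\mid v)$ is a limit of difference quotients, uniformly in $y$. It is therefore continuous in $y$ and tends to zero at $\pm\infty$. As a function of $a=G(y\mid v)$, it is a bridge.

There are $\binom{r+d-1}{d}-1\le\nu-1$ multi-indices with $1\le|j|<r$. By Lemma 1, some $I\in\mathcal I_N$ satisfies
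$$
G(I\mid v)=\gamma,\qquad\partial_v^jG(I\mid v)=0\quad(1\le|j|<r).\tag{10}
$$
For this set, $\partial_v^jD(I,v)=0$ whenever $|j|<r$. By (8) and (9),
$$
EQ(I_n,v)\le C(h^s+\delta^r)e^{-c|v|^2}.\tag{11}
$$

**Step 4: from the estimated index to the patient.** Fix $I$ and $v$. Let $\phi(z)=F(I\mid\theta+Rv+\Xi z)-\gamma$, and let $\Pi$ be its Taylor polynomial of degree $s-1$ at zero. By (A2),
$$
E|\partial^j(\phi-\Pi)(S)|\le C\sigma^se^{C|v|},\qquad|j|<s.
$$
The map $\Pi\mapsto\sum_{|j|<s}|E\partial^j\Pi(S)|$ is a norm on polynomials of degree less than $s$, as one sees by considering the terms of highest degree. It is thus equivalent to $E|\Pi(S)|$.

Moreover, $E\partial^j\phi(S)$ is the derivative of order $j$, at $z=0$, of $G(I\mid v+R^{-1}\Xi z)-\gamma$. Consequently,
$$
E|\phi(S)|\le C\sum_{|j|<s}\sigma^{|j|}\big|\partial_v^j\{G(I\mid v)-\gamma\}\big|+C\sigma^se^{C|v|}.
$$
We apply Leibniz's formula to $G-\gamma=D/f_V$. The function $f_V\,\partial^j(1/f_V)$ is a polynomial of degree at most $|j|$ with bounded coefficients. Since $\delta\le1$, it follows that
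$$
f_V(v)E|\phi(S)|\le C(1+\sigma/\delta)^s\big\{(1+|v|)^sQ(I,v)+\delta^se^{-c|v|^2}\big\}.
$$

By (7), $E|\phi(S)|$ is the mean coverage error of $I$ among new patients with $V=v$. We take $I=I_n$, average over the second subsample using (11), and integrate in $v$. The conditional risk is then at most $C(1+\sigma/\delta)^s(h^s+\delta^r)$. By Step 1, $E\{(1+\sigma/\delta)^s\mathbb I_{\mathcal G}\}\le C$ and $P(\mathcal G^c)\le C\delta^s$. This proves the theorem. ∎

### Proof of Theorem 2

We take $X\sim\mathcal N(0,I_p)$ throughout, and use two elementary facts.

**(F1)** Let $P_k$ be finitely many distributions whose total variation distances to one of them sum to at most $1/2$. If nonnegative statistics $\ell_k$ satisfy $\sum_k\ell_k\ge B$ everywhere, then $\sum_kE_k\ell_k\ge B/2$. Indeed, $\int\min_kdP_k\ge1/2$.

**(F2)** Let $\Pi$ be a polynomial in $d$ variables of total degree at most $m$, and let $\|\Pi\|$ be the sum of its absolute coefficients. Consider a product grid in $[-1,1]^d$ with $m+1$ nodes on each axis, at mutual distances at least $\varrho\le1$. Then
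$$
\sum_{z\in\text{grid}}|\Pi(z)|\ge c\,\varrho^m\|\Pi\|.
$$
To see this, write $\Pi$ in Newton's form. Only divided differences of total order at most $m$ occur, and each is at most $C\varrho^{-m}\sum_{\text{grid}}|\Pi|$.

**Lemma 2.** *Let $m\ge1$. Suppose that the Kullback divergence between $F(\cdot\mid t)$ and $F(\cdot\mid t')$ is at most $C_1|t-t'|^2$ for all $t,t'$. There is $\eta_0\in(0,1/(2m)]$, depending only on $C_1,m,d$, with the following property. Let $\tau=\eta\delta$ with $\eta\le\eta_0$, and suppose that for $t$ in a Borel set $\Omega\subset[0,1]^d$,*
$$
\sum_{k\in\{0,\dots,m\}^d}|F(I\mid t+k\tau)-\gamma|\ge B\qquad\text{for all }I\in\mathcal I_N.
$$
*Then every rule satisfies $\sup_\beta\mathcal R(\hat I)\ge c|\Omega|B$, where $c$ depends only on $m$ and $d$.*

*Proof.* Give $\beta$ the uniform prior on $p\times d$ matrices with orthonormal columns. Fix $x$ with
$$
\max(4\sqrt d,\sqrt p/2)\le|x|\le5\sqrt p.
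$$
The probability of this shell is bounded below uniformly in $p>d$. Under the prior, $t=\beta^Tx$ has density
$$
\frac{\Gamma(p/2)}{\pi^{d/2}\,\Gamma((p-d)/2)\,|x|^d}\Big(1-\frac{|t|^2}{|x|^2}\Big)^{(p-d-2)/2}.
$$
On $[0,2]^d$ we have $|t|^2/|x|^2\le\min(1/4,16d/p)$, so this density is at least $c$.

With $u=t/|x|$, we can write
$$
\beta=\beta(t,\omega)=\frac{x}{|x|}u^T+\omega(I_d-uu^T)^{1/2},
$$
where $\omega$ is a uniform orthonormal $d$-frame of $x^\perp$, independent of $t$. On $[0,2]^d$, the map $t\mapsto\beta(t,\omega)$ is Lipschitz with constant $C/\sqrt p$.

The Kullback divergence between the sample laws under $\beta(t+k\tau,\omega)$ and $\beta(t,\omega)$ is therefore at most $Cn\tau^2/p=C\eta^2$. For small $\eta_0$, Pinsker's inequality and (F1) give, for $t\in\Omega$,
$$
\sum_kE_{\beta(t+k\tau,\omega)}\big|F(\hat I(x)\mid t+k\tau)-\gamma\big|\ge B/2.
$$
We integrate over $t\in\Omega$. Every translate $\Omega+k\tau$ lies in $[0,2]^d$, so
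$$
\int_{[0,2]^d}E_{\beta(t,\omega)}\big|F(\hat I(x)\mid t)-\gamma\big|\,dt\ge\frac{|\Omega|B}{2(m+1)^d}.
$$
Averaging over $\omega$ and $x$ bounds the Bayes risk from below. ∎

**A family of models.** Let $\Lambda:\mathbb R\to(0,1)$ be an increasing bijection which sends the slice boundaries to $1/H,\dots,(H-1)/H$. We identify $Y$ with $\Lambda(Y)$ and $\mathcal I_N$ with $\mathcal A_N$, up to null sets.

For $k\le d$, choose a polynomial $\pi_k$ with $\pi_k(l/H)=\mathbb I_{\{l=k\}}$ for $l=0,\dots,H$. Let $g$ be a smooth nondecreasing function, equal to 0 on $(-\infty,2]$ and to 1 on $[3,\infty)$. With the bridges of (6), consider
$$
F(a\mid t)=a-\epsilon\sum_{k=1}^dg(t_k)\pi_k(a)-\epsilon'\sum_{i=1}^\nu\chi_i(t)\psi_i(a).\tag{12}
$$
In all uses below, the $\chi_i$ and their derivatives up to order $s$ are bounded by a constant which does not depend on $n$ or $p$.

We choose $\epsilon$ small and then $\epsilon'$ much smaller. The density in $a$ lies in $[1/2,3/2]$ and is Lipschitz in $t$. Thus (A2) and the Kullback condition of Lemma 2 hold, and $p_l\ge1/(2H)$.

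For a unit vector $u\in\mathbb R^d$, choose $k$ with $|u_k|\ge d^{-1/2}$. The Cauchy-Schwarz inequality gives
$$
\Big\{\sum_lp_l(u^Tm_l)^2\Big\}^{1/2}\ge\big|E\big(u^TT\,\mathbb I_{\{\Lambda(Y)\le k/H\}}\big)\big|\ge\frac{\epsilon\,E\{T_1g(T_1)\}}{\sqrt d}-C\epsilon'.
$$
Since $E\{T_1g(T_1)\}>0$, (A3) holds with some $\kappa_0>0$. Note that the sum involving $g$ in (12) vanishes for $t\in[0,2]^d$.

**The index term.** Let $m$ be the largest integer with $\binom{m+d-1}{d}\le\nu$, so that $r=\min(m,s)$. Since $\binom{m+d}{d}\ge\nu+1$, there are $\nu$ distinct nonconstant monomials $z^{j(1)},\dots,z^{j(\nu)}$ of degree at most $m$.

For $\lambda\in\{1,\delta\}$, put
$$
z(t)=\big(\sin(t_1/\lambda),\dots,\sin(t_d/\lambda)\big),\qquad\chi_i(t)=\lambda^sz(t)^{j(i)}.
$$
On $[0,2]^d$ we have $F(A\mid t)-\gamma=\Pi_A(z(t))$, where
$$
\Pi_A(z)=|A|-\gamma-\epsilon'\lambda^s\sum_i\psi_i(A)z^{j(i)}.
$$
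By (6), $\|\Pi_A\|\ge c_0\epsilon'\lambda^s$ for every $A$.

Let $\Omega$ be the set of $t\in[0,1]^d$ such that $t_k/\lambda\in[0,1]+2\pi\mathbb Z$ for all $k$. Then $|\Omega|\ge(2\pi)^{-d}$. Take $\tau=\eta_0\delta$, so that $m\tau/\lambda\le1/2$. For $t\in\Omega$, the points $z(t+k\tau)$ form a product grid with spacing at least $\tau\cos(3/2)/\lambda$.

By (F2), Lemma 2 applies with $B=c\lambda^s(\delta/\lambda)^m$. The choices $\lambda=1$ and $\lambda=\delta$ give the lower bounds $c\delta^m$ and $c\delta^s$. The larger has order $\delta^r$. In each case, $F$ is held fixed.

**The nonparametric term.** Now fix $\beta$. Divide $[0,1]^d$ into cubes of side $w=1/\lceil n^{1/(2s+d)}\rceil$. Let $\zeta$ be a smooth function supported in $(0,1)^d$ and equal to 1 on $[1/3,2/3]^d$.

Give the cubes independent uniform labels in $\{0,\dots,\nu\}$. On a cube with lower corner $t^0$ and label $i\ge1$, put $\chi_i(t)=w^s\zeta((t-t^0)/w)$. All other values of the $\chi_i$ are zero. Changing one label produces a Kullback divergence of at most $Cn\epsilon'^2w^{2s+d}\le C\epsilon'^2$ between the sample laws.

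Let $x$ have its index in the central part of a cube, where $\zeta=1$. Put $b=\epsilon'w^s$ and $\psi_0=0$. If this cube has label $i$, the coverage error of $A$ at $x$ is
$$
\ell_i=\big||A|-\gamma-b\psi_i(A)\big|.
$$
Since $b|\psi_i(A)|\le\ell_i+\ell_0$ and $b\le1$, (6) implies
$$
\sum_{i=0}^\nu\ell_i\ge\frac{bc_0}{\nu+1}.
$$
For small $\epsilon'$, we apply (F1) conditionally on the other labels. The Bayes risk at $x$ is at least $cw^s$. The set of such $x$ has probability at least $c$, which gives the bound $cn^{-s/(2s+d)}$.

Combining the two terms proves the theorem. ∎

### Proof of Theorem 3

(i) In the proof of Theorem 1, the value of $r$ entered only through (10). It suffices to establish (10) with $r$ replaced by $\min(s,2N)$. The construction is the classical one for Chebyshev systems (Karlin and Studden 1966).

Suppose first that $\sigma>0$, and put $t=\theta+Rv$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. For a polynomial $\Pi$, define
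$$
u_\Pi(y)=\int\varphi\{y-f(t+\sigma z)\}\,\Pi(z)\varphi(z)\,dz,\qquad u_j=u_{\mathrm{He}_j}.
$$
Then $\partial_v^jG(I\mid v)=(R/\sigma)^j\int_Iu_j$ and $\int u_j=\mathbb I_{\{j=0\}}$.

If $\Pi\ne0$, then $u_\Pi$ is the convolution of $\varphi$ with a nonzero finite signed measure, because $f$ is injective. It is therefore analytic and not identically zero. The kernel $\varphi\{y-f(t+\sigma z)\}$ is totally positive. Hence $u_\Pi$ has no more sign changes than $\Pi$, and if it has as many, the signs occur in the same order (Karlin 1968, Chapter 5, Theorem 3.1).

We minimize $\int\chi u_{2N}$ over functions $0\le\chi\le1$, subject to $\int\chi u_j=\gamma\int u_j$ for $0\le j<2N$. The $u_j$ are linearly independent and the constant $\chi=\gamma$ is feasible. The prescribed moments thus form an interior point of the set of attainable moments.

By the generalized Neyman-Pearson lemma (Lehmann and Romano 2005, Theorem 3.6.1), a minimizer exists and equals $\mathbb I_{\{u_\Pi>0\}}$ almost everywhere, for some
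$$
\Pi=-\mathrm{He}_{2N}+\sum_{j<2N}\alpha_j\mathrm{He}_j.
$$
Either $u_\Pi$ has at most $2N-1$ sign changes, or it has $2N$ and its first sign is negative. In both cases, $\{u_\Pi>0\}$ coincides almost everywhere with a set of $\mathcal I_N$. This set satisfies the required equations.

If $\sigma=0$, apply this construction with $\sigma'\downarrow0$ and extract a subsequence along which the endpoints converge in $[-\infty,\infty]$. For $j<s$, $E\partial_t^jF(y\mid t+\sigma'S)$ tends to $\partial_t^jF(y\mid t)$ uniformly in $y$. The limit is continuous on $[-\infty,\infty]$, so the equations pass to the limit.

(ii) Put
$$
\phi_I(t)=F(I\mid t)-\gamma=\int(\mathbb I_I(y)-\gamma)\,\varphi\{y-f(t)\}\,dy.
$$
Suppose that $\phi_I^{(j)}(t)=0$ for all $j\le2N$. Since $f$ is affine, $\mathbb I_I-\gamma$ is then orthogonal to all polynomials of degree at most $2N$, for the weight $\varphi\{y-f(t)\}$. This is impossible, because one such polynomial has the sign of $\mathbb I_I-\gamma$ almost everywhere.

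By compactness of the set of endpoints in $[-\infty,\infty]^{2N}$,
$$
\sum_{j\le2N}|\phi_I^{(j)}(t)|\ge c\qquad\text{for all }I\in\mathcal I_N,\ t\in[0,1].
$$
The derivative of order $2N+1$ is bounded uniformly in $I$ and $t$. Taylor's formula and (F2) give
$$
\sum_{k=0}^{2N}|\phi_I(t+k\tau)|\ge c\tau^{2N}-C\tau^{2N+1}\ge\tfrac c2\,\tau^{2N}
$$
for $\tau=\eta\delta$ and a small constant $\eta$. The Kullback divergence between $F(\cdot\mid t)$ and $F(\cdot\mid t')$ is $\{f(t)-f(t')\}^2/2$. Lemma 2, with $m=2N$ and $\Omega=[0,1]$, gives the bound $c\delta^{2N}$. ∎
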